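# A projection method for nonlinear equations that are monotone only after an unknown linear transformation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection methods for convex constrained equations $F(x)=0$ rely on monotonicity, which can be lost by reordering the equations or changing the sign of one of them. In this paper, a derivative-free projection method is presented that tolerates such changes. We assume that $F$ is $L$-Lipschitz and has a feasible zero $x^*$ with $\langle PF(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ on $\mathbb R^n$, for some *unknown* matrix $P$ with $\|P\|\le1$. Given $L$ and $\mu$, the method converges globally and linearly, storing one $n\times(n+1)$ matrix. It reaches the error $\varepsilon\|F(x_0)\|/\mu$ in $O(\kappa\ln^2(2\kappa)(n+\ln(1/\varepsilon)))$ evaluations, where $\kappa=L/\mu$. Moreover, for large $n$, the deterministic complexity of reducing the error by a fixed large factor on this class is shown to be $n\min\{\kappa,n\}$, up to logarithmic factors.

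## 1. Introduction

Discretized differential equations, equilibrium models and optimality conditions often lead to the problem
$$F(x)=0,\qquad x\in\Phi,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ and $\Phi$ is a nonempty closed convex set. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the sum of the singular values, and $\langle Y,B\rangle=\operatorname{tr}(Y^TB)$ for matrices.

**Definition 1.1.** The map $F$ is *strongly monotone* with modulus $\mu>0$ if
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2\qquad\forall x,y\in\mathbb R^n,\tag{2}$$
and *monotone* if (2) holds with $\mu=0$.

Many derivative-free methods for (1) use the separating hyperplane of Solodov and Svaiter [2]. Halilu et al. [1] combined it with a Hager–Zhang direction. Their Theorems 3.6 and 3.7 state global and Q-linear convergence under Lipschitz continuity, condition (2) and a local error bound.

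These hypotheses have been relaxed in several ways. Ibrahim et al. [3] treated pseudomonotone maps without Lipschitz continuity, and Hamiss et al. [4] recently gave a spectral method for monotone maps that also avoids it. For $L$-Lipschitz maps satisfying (2), the extragradient method needs $O(\kappa\ln(1/\varepsilon))$ evaluations, where $\kappa=L/\mu$; see [5] for a matching lower bound for first-order methods. The same rate holds if (2) is required only for $y=x^*$, the solution [6]. The weak Minty condition $\langle F(x),x-x^*\rangle\ge-\rho\|F(x)\|^2$ of [7] can be handled for $\rho<1/L$ [8]. Anagnostides et al. [9] gave a polynomial-time ellipsoid method under the Minty condition, and Jiang and Mokhtari [10] obtained superlinear rates for smooth strongly monotone equations by learning a Jacobian approximation.

All of these conditions pair the $i$-th equation with the $i$-th unknown, although the solutions of (1) do not depend on that pairing. None of them covers $F(x)=-x$, on which the hyperplane step moves away from the solution. Globally convergent Broyden-like methods [11] do not need the pairing, but their analysis assumes a Lipschitz continuous nonsingular Jacobian.

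The purpose of this article is to replace (2) by the condition
$$\langle PF(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad\forall x\in\mathbb R^n,\tag{3}$$
where the matrix $P$ satisfies $\|P\|\le1$, need not be symmetric or definite, and is **not known to the method**. The setting of [1] is contained in the case $P=I$. Put
$$\delta=\|P\|_*-\operatorname{tr}P\in[0,2n].$$
For $L$-Lipschitz maps with a zero $x^*\in\Phi$ satisfying (3), we prove the following.

- A method that is given $L$ and $\mu$ produces feasible iterates with $\|x_k-x^*\|\le2^{\delta+3-k/2}\|F(x_0)\|/\mu$, using $O(\kappa\ln^2(2\kappa))$ evaluations per iteration (Theorem 3.7). Thus the price of not knowing $P$ is paid only once. Knowledge of $L$ and $\mu$ can be traded for further logarithmic factors (Corollary 3.8).
- For large $n$, the optimal deterministic cost of dividing the error by $500$ is $n\min\{\kappa,n\}$ evaluations, up to logarithmic factors (Corollary 4.4). The method attains this order when $\kappa\le n$.

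To our knowledge, no polynomial evaluation bound was known under (3) with $P$ unknown. The method is not matrix-free, and our results do not contain those above that allow several solutions or non-Lipschitz maps.

The unknown multiplier resembles the unknown gain matrix of adaptive control [12]. Our convergence proof follows the pattern of the perceptron argument [13], applied to an implicit midpoint discretization of a rolling sphere. The lower bound uses the exponential random radii of Bartal [14], in the spirit of Lipschitz extension by random partitions [15].

Section 2 derives the algorithm and Section 3 analyzes it. Section 4 contains the lower bound and examples, and Section 5 concludes.

## 2. A reflection update for the unknown multiplier

Let $P_\Phi$ denote the Euclidean projection onto $\Phi$. It satisfies
$$\|P_\Phi[x]-y\|\le\|x-y\|\qquad\forall y\in\Phi.\tag{4}$$

Fix a center $x$ and a radius $r>0$ with $r\ge\|F(x)\|/L$, and set
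$$f(u)=\frac{F(x+ru)}{Lr},\qquad\xi=\frac{x^*-x}{r},\qquad B=[\,P^T,\ -P^T\xi\,]\in\mathbb R^{n\times(n+1)}.\tag{5}$$
Only $f$ is available to the method. Given $\tau\in(0,1]$, define $H:\mathbb R^{n+1}\to\mathbb R^n$ by
$$H(u,t)=\begin{cases}t\,f(u/t),&|t|\ge\tau,\\[2pt]\dfrac{\tau+t}{2\tau}H(u,\tau)+\dfrac{\tau-t}{2\tau}H(u,-\tau),&|t|<\tau.\end{cases}\tag{6}$$
A value of $H$ costs at most two evaluations of $F$. For $m=(u,t)$ with $|t|\ge\tau$, condition (3) gives $\langle H(m),Bm\rangle\ge0$. This inequality is linear in the unknown $B$.

We maintain a matrix $Y\in\mathbb R^{n\times(n+1)}$ and a unit vector $v$ with $YY^T=I$ and $Yv=0$. For $w\in\mathbb R^n$, put
$$m=v-Y^Tw,\qquad R=I-\frac{2mm^T}{\|m\|^2},\qquad Y^+=YR,\qquad v^+=Rv.\tag{7}$$
The reflection preserves the properties of $(Y,v)$. Since $Ym=-w$, we have
$$\|m\|^2=1+\|w\|^2,\qquad\langle Y^+-Y,B\rangle=\frac{2\langle w,Bm\rangle}{\|m\|^2}.\tag{8}$$
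Hence $Y$ turns towards $B$ if $w$ is a positive multiple of $H(m)$. We therefore set
$$T=\lceil12000\kappa\rceil,\qquad\tau=T^{-2},$$
and look for $w$ such that
$$\left\|w-\tfrac14H(v-Y^Tw)\right\|\le1/T.\tag{9}$$

**Remark 2.1.** The map $H$ can vary rapidly, but only in the scalar variable $t$. This allows (9) to be solved by bisection in $t$ and fixed-point iteration in the other variables, as described in Lemma 3.4.

**Algorithm 1: Reflection projection method**

**Input:** $x_0\in\Phi$ and $L\ge\mu>0$. Set $r_0=\|F(x_0)\|/\mu$, $Y=[I,0]$, $v=(0,\dots,0,1)^T$ and $k=0$.

**Step 1:** If $F(x_k)=0$, stop. Otherwise define $H$ with center $x_k$ and radius $r_k$.

**Step 2:** For $j=1,\dots,T$, find $w$ satisfying (9), update $(Y,v)$ by (7), and write $(u_j,t_j)=m/\|m\|$.

**Step 3:** Let $s=\frac1T\sum_jt_j^2$. If $s\ge\frac15$, set
$$\bar u=\frac{\sum_jt_ju_j}{\sum_jt_j^2},\qquad x_{k+1}=P_\Phi[x_k+r_k\bar u],\qquad\hat r=r_k/2.$$
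Otherwise set $x_{k+1}=x_k$ and $\hat r=2r_k$.

**Step 4:** Set $r_{k+1}=\max\{\hat r,\|F(x_{k+1})\|/L\}$. Increase $k$ by one and return to Step 1, keeping $Y$ and $v$.

## 3. Convergence Analysis

**Assumption 3.1.**

(A1) $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(A2) There are $x^*\in\Phi$ with $F(x^*)=0$, a constant $\mu>0$ and a matrix $P$ with $\|P\|\le1$ such that (3) holds.

These assumptions are in force throughout this section.

**Remark 3.2.** They imply
$$\mu\|x-x^*\|\le\|F(x)\|\le L\|x-x^*\|.\tag{10}$$
Thus $x^*$ is the only zero, $\kappa\ge1$, and $\|\xi\|\le\kappa$ in (5). No separate error bound is needed.

**Lemma 3.3.** *For every $\tau\in(0,1]$, the following hold.*

*(i) $H$ is $1$-Lipschitz in $u$, and $\|H(u,t)\|\le\|u\|+\max\{|t|,\tau\}$. For $\|u\|\le2$, it is $(5/\tau)$-Lipschitz in $t$.*

*(ii) For every $m=(u,t)$,*
$$\langle H(m),Bm\rangle\ge\frac{\|u-t\xi\|^2}{4\kappa}-4\tau^2\kappa^3.\tag{11}$$

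*Proof.* (i) The first two claims hold because $f$ is $1$-Lipschitz and $\|f(0)\|\le1$. Let $\|u\|\le2$. If $t,t'$ have the same sign and $|t|,|t'|\ge\tau$, then
$$\|H(u,t)-H(u,t')\|\le|t-t'|\,\|f(u/t)\|+|t'|\,\|u\|\left|\frac1t-\frac1{t'}\right|\le\left(1+\frac4\tau\right)|t-t'|.$$
On $[-\tau,\tau]$ the slope is at most $(2+\tau)/\tau$. Both constants are at most $5/\tau$.

(ii) We have $Bm=P^T(u-t\xi)$. Put $d=\|u-t\xi\|$. For $|t|\ge\tau$, (3) and (10) give
$$\langle H(m),Bm\rangle\ge d^2/\kappa,\qquad\|H(m)\|\le d.$$
Now let $|t|<\tau$ and $t'=\pm\tau$. Put $d'=\|u-t'\xi\|$ and $e=2\tau\kappa\ge|t-t'|\,\|\xi\|$. Then $d'^2\ge d^2/2-e^2$, so
$$\langle H(u,t'),Bm\rangle\ge\frac{d'^2}\kappa-ed'\ge\frac{d'^2}{2\kappa}-\frac{\kappa e^2}2\ge\frac{d^2}{4\kappa}-\kappa e^2.$$
Taking the convex combination in (6) proves (11). ∎

**Lemma 3.4.** *A vector satisfying (9) can be found with $O(\ln^2T)$ evaluations of $F$.*

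*Proof.* Write $Y=[Q,y]$ and $v=(a,b)$, where $y$ is the last column and $b$ the last entry. Each of $Q,y,a,b$ has norm at most one. Put $K=5/\tau$ and $\eta=1/(KT)$.

For $|t|\le2$, Lemma 3.3(i) shows that $w\mapsto\frac14H(a-Q^Tw,t)$ is a $\frac14$-contraction of the unit ball into itself. Its fixed point $w(t)$ is $(K/3)$-Lipschitz in $t$. Consequently
$$\varphi(t)=t-b+\langle y,w(t)\rangle$$
is $K$-Lipschitz, and $\varphi(-2)\le0\le\varphi(2)$.

Apply bisection on $[-2,2]$. At the current midpoint $t$, perform $\lceil\log_4(1/\eta)\rceil$ fixed-point iterations from zero. This gives $\hat w$ in the unit ball with $\|\hat w-w(t)\|\le\eta$. Put $\hat\varphi=t-b+\langle y,\hat w\rangle$, and stop if $|\hat\varphi|\le2\eta$. Otherwise $\hat\varphi$ has the sign of $\varphi(t)$, so we can keep a half interval containing a zero of $\varphi$. The stopping test succeeds once the interval has length at most $\eta/K$, which takes $O(\ln T)$ bisections.

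At termination, $v-Y^T\hat w=(a-Q^T\hat w,\ t-\hat\varphi)$. Hence
$$\left\|\hat w-\tfrac14H(v-Y^T\hat w)\right\|\le\tfrac54\eta+\tfrac12K\eta\le1/T.\qquad∎$$

**Lemma 3.5.** *Let $Y$ and $Y'$ be the matrices before and after Step 2, and let $E=\frac1T\sum_j\|u_j-t_j\xi\|^2$. Then*
$$\langle Y'-Y,B\rangle\ge750E-\tfrac14.$$

*Proof.* Consider one reflection, with $m=(u,t)$ and $d=\|u-t\xi\|\ge\|Bm\|$. By (9) and (11),
$$\langle w,Bm\rangle\ge\frac{d^2}{16\kappa}-\tau^2\kappa^3-\frac dT\ge\frac{d^2}{32\kappa}-\tau^2\kappa^3-\frac{8\kappa}{T^2}.$$
Insert this in (8), use $\|m\|\ge1$, and sum over the $T$ reflections:
$$\langle Y'-Y,B\rangle\ge\frac T{16\kappa}E-\frac{2\kappa^3}{T^3}-\frac{16\kappa}T\ge750E-\frac14.\qquad∎$$

For a center $x$, a radius $r$ and a matrix $Y=[Q,y]$, define
$$V=\log_2r+\|P\|_*+5\|\xi\|-\langle Y,B\rangle.$$
Equivalently,
$$V=\log_2r+\big(\|P\|_*-\operatorname{tr}(PQ)\big)+p_y(\xi),\qquad p_y(\xi)=5\|\xi\|+\langle Py,\xi\rangle.\tag{12}$$
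The middle term is nonnegative because $\|Q\|\le1$. The function $p_y$ is positively homogeneous, and $4\|\xi\|\le p_y(\xi)\le6\|\xi\|$. Let $V_k$ be the value of $V$ at the start of iteration $k$.

**Lemma 3.6.** *Every iteration satisfies $V_{k+1}\le V_k-\frac12$.*

*Proof.* By Lemma 3.5, Step 2 adds at most $\frac14-750E$ to $V$. The matrix is then fixed. Let $\Delta$ be the total change of $V$ after passing to the center $x_{k+1}$ and the radius $\hat r$.

Suppose that $s\ge\frac15$. The vector $\bar u$ minimizes $z\mapsto\sum_j\|u_j-t_jz\|^2$, so $E\ge s\|\bar u-\xi\|^2$. By (4), the new value of $\xi$ has norm at most $2\|\bar u-\xi\|\le2\sqrt{5E}$. Therefore
$$\Delta\le\tfrac14-750E-1+12\sqrt{5E}\le-\tfrac34+\tfrac{720}{3000}<-\tfrac12.$$

Suppose that $s<\frac15$. The radius is doubled and $\xi$ is halved, so
$$\Delta\le\tfrac14-750E+1-2\|\xi\|.$$
This is below $-\frac12$ if $\|\xi\|\ge1$. If $\|\xi\|<1$, then $\|u_j\|^2+t_j^2=1$ and the triangle inequality give
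$$\sqrt E\ge\sqrt{1-s}-\sqrt s\,\|\xi\|\ge1/\sqrt5,$$
and again $\Delta<-\frac12$.

Finally, suppose that Step 4 increases the radius. By (10), every $r\in[\hat r,r_{k+1}]$ satisfies $r\le\|x^*-x_{k+1}\|$, that is, $\|\xi\|\ge1$. On this interval,
$$r\,\frac{\partial V}{\partial r}=\frac1{\ln2}-p_y(\xi)<0.$$
Thus Step 4 does not increase $V$. ∎

**Theorem 3.7.** *Suppose (A1) and (A2) hold, and let $\{x_k\}$ be generated by Algorithm 1 from any $x_0\in\Phi$. Then $x_k\in\Phi$ and*
$$\|x_k-x^*\|\le2^{\delta+3-k/2}\,\frac{\|F(x_0)\|}\mu,\qquad\delta=\|P\|_*-\operatorname{tr}P\le2n.\tag{13}$$
*For $0<\varepsilon\le1$, the error is at most $\varepsilon\|F(x_0)\|/\mu$ after*
$$O\!\left(\kappa\ln^2(2\kappa)\left(1+\delta+\ln\frac1\varepsilon\right)\right)\tag{14}$$
*evaluations of $F$, with an absolute implied constant.*

*Proof.* We may assume $F(x_0)\ne0$. Initially $Q=I$, $y=0$ and $\|\xi\|\le1$, so $V_0\le\log_2r_0+\delta+5$. For $x_k\ne x^*$, (12) and the inequality $\log_2z\le z$ give
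$$V_k\ge\log_2r_k+\log_2(4\|\xi\|)=2+\log_2\|x_k-x^*\|.$$
Lemma 3.6 now yields (13). By Lemma 3.4, each iteration uses $O(T\ln^2T)$ evaluations, which gives (14). ∎

**Corollary 3.8.** *Under (A1) and (A2), a method that knows none of $P$, $L$, $\mu$ achieves the accuracy of Theorem 3.7 at a feasible point. Its cost is (14), with $\varepsilon/\kappa$ in place of $\varepsilon$, multiplied by $O((1+|\ln L|)^2\ln^2(2\kappa))$.*

*Proof.* For all integers $i$ and $j\ge0$, start a run of Algorithm 1 with the constants $2^i$ and $2^{i-j}$. In round $q=1,2,\dots$, advance this run until it has made $\lfloor q(1+|i|)^{-2}(1+j)^{-2}\rfloor$ evaluations. All runs together have then made at most $4q$ evaluations. Report the iterate of least residual.

The run with $i=\lceil\log_2L\rceil$ and $i-j=\lfloor\log_2\mu\rfloor$ has valid constants with ratio below $4\kappa$. By (10), the reported error is at most $\kappa$ times the error of that run. ∎

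**Remark 3.9.** Estimate (13) is R-linear. To obtain a Q-linear sequence, start from $\bar x=x_0$ and replace $\bar x$ by $x_k$ whenever $\|F(x_k)\|\le\|F(\bar x)\|/(2\kappa)$. By (10), each replacement at least halves the error, and $\|\bar x-x^*\|\le2\kappa^2\|x_k-x^*\|$ at all times.

For $P=I$, bound (14) exceeds the extragradient bound by the factor $\ln^2(2\kappa)$. Alternating the evaluations of the two methods retains both guarantees at twice the cost.

## 4. Worst-Case Complexity and Applications

### 4.1. Complexity results

A *deterministic method* knows $L$ and $\mu$. It chooses each evaluation point in $\mathbb R^n$, and its output, as a Borel function of the previous answers. No restriction is placed on its storage or arithmetic.

We use the Gaussian case of Tropp's bound for adapted sequences [16, Theorem 2.3]. Let $\gamma_i$ be standard normal variables, each independent of the past, and let $A_i$ be symmetric $n\times n$ matrices determined by the past. Then, for $t,\sigma>0$,
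$$\Pr\Big\{\exists j:\ \Big\|\sum_{i\le j}\gamma_iA_i\Big\|\ge t,\ \ \Big\|\sum_{i\le j}A_i^2\Big\|\le\sigma^2\Big\}\le2n\,e^{-t^2/(2\sigma^2)}.\tag{15}$$

The next lemma says that noisy products with a Gaussian matrix are slow to reveal a direction that the matrix shrinks.

**Lemma 4.1.** *Let $G\in\mathbb R^{n\times n}$ and $z_1,\dots,z_N\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. Let $o_j=Ga_j+z_j$, where $a_j$ is a Borel function of $o_1,\dots,o_{j-1}$ and $\|a_j\|\le\theta$. Suppose that $N\le n^2$ and*
$$\omega:=\theta^2N/n\le1/(13000\ln n).$$
*If $n$ is large enough, then with probability at least $0.9$,*
$$\|Ga_j\|\ge\tfrac12\|a_j\|,\qquad|\langle e_1,Ga_j\rangle|\le\tfrac1{50}\|a_j\|\qquad(j=1,\dots,N).\tag{16}$$

*Proof.* Given $o_1,\dots,o_j$, the rows of $G$ are independent Gaussian vectors with a common covariance $\Sigma_j/n$. Let $G_j$ be the conditional mean of $G$. Gaussian conditioning gives $G_0=0$, $\Sigma_0=I$ and
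$$G_j=G_{j-1}+\zeta_jk_j^T,\qquad\Sigma_j=\Sigma_{j-1}-k_jk_j^T,\qquad k_j=\frac{\Sigma_{j-1}a_j}{(1+a_j^T\Sigma_{j-1}a_j)^{1/2}},$$
where $\zeta_j\sim\mathcal N(0,I/n)$ is independent of the earlier observations. In particular, $\|k_j\|\le\theta$ and $\sum_jk_jk_j^T\preceq I$.

We have $\mathbb E\|G_N\|_F^2\le n\omega$ and $\mathbb E\|G_N^Te_1\|^2\le\omega$, where $\|\cdot\|_F$ is the Frobenius norm. By Doob's inequality and the chi-square tail bound, with probability at least $0.98-o(1)$,
$$\|G_j\|_F^2\le100n\omega,\qquad\|G_j^Te_1\|^2\le100\omega,\qquad\big|\|\zeta_j\|^2-1\big|\le\tfrac14\qquad\forall j.\tag{17}$$

Next, write
$$G_j^TG_j=\sum_{i\le j}\|\zeta_i\|^2k_ik_i^T+M_j,\qquad M_j=\sum_{i\le j}\big(G_{i-1}^T\zeta_ik_i^T+k_i\zeta_i^TG_{i-1}\big).$$
Revealing the entries of $\zeta_i$ one at a time puts $M_j$ in the form (15). The coefficients are $(gk_i^T+k_ig^T)/\sqrt n$, where $g^T$ runs through the rows of $G_{i-1}$. Since $(C+C^T)^2\preceq2(CC^T+C^TC)$, the sum of their squares is at most
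$$\frac2n\sum_{i\le j}\Big(\|k_i\|^2G_{i-1}^TG_{i-1}+\|G_{i-1}\|_F^2\,k_ik_i^T\Big).\tag{18}$$

Suppose that (17) holds and that $j$ is the first index with $\|M_j\|>\frac14$. Then $\|G_i\|^2\le\frac32$ for $i<j$, so (18) has norm at most $203\omega$. By (15), this happens with probability at most $2ne^{-1/(6496\omega)}\le2/n$. Hence, with probability at least $0.98-o(1)$,
$$G_j^TG_j+\Sigma_j\succeq\tfrac12I,\qquad\|G_j^Te_1\|\le\tfrac1{100}\tag{19}$$
for all $j$.

Condition on a history for which (19) holds at index $j-1$ and $a_j\ne0$. The vector $Ga_j/\|a_j\|$ is then Gaussian with covariance at most $I/n$. Its mean squared norm is at least $\frac12$, and the mean of its first entry is at most $\frac1{100}$ in absolute value. By Gaussian concentration, (16) fails at index $j$ with probability $e^{-\Omega(n)}$. A union bound over $j\le n^2$ completes the proof. ∎

**Theorem 4.2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $L\ge\mu>0$ and $\Phi=\mathbb R^n$. For every deterministic method that makes at most*
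$$c_0\,n\min\{\kappa,n\}/\ln^2n$$
*evaluations, there is a map satisfying (A1) and (A2), with $P$ orthogonal and $\|x^*\|=1$, on which the output $\hat x$ satisfies $\|\hat x-x^*\|\ge1/400$.*

*Proof.* Put $\kappa'=\min\{\kappa,n\}$ and $N=\lfloor c_0n\kappa'/\ln^2n\rfloor+1$. By adding evaluations if necessary, we may assume that the method evaluates $F$ at $x_1,\dots,x_N$ and that $x_N=\hat x$.

First let $\kappa'<10^9\ln n$. Then $N<n$ for large $n$. Answer with $L(Ux_j-e_1)$, where $U$ is built step by step as a linear isometry from the span of the queries into $e_1^\perp$. At the end, choose a unit vector $x^*$ orthogonal to all queries, and extend $U$ to an orthogonal matrix with $Ux^*=e_1$. The map $F(x)=L(Ux-e_1)$, with $P=U^T$, proves the claim.

Now let $\kappa'\ge10^9\ln n$, and put $\theta^2=10^9\ln n/\kappa'\le1$. If $c_0$ is small and $n$ is large, then $N+1\le n^2$ and Lemma 4.1 applies. We construct a map with modulus $\mu_0=\theta/800$ and Lipschitz constant at most $\kappa\mu_0$. Multiplying the map and all answers by the fixed number $\mu/\mu_0$ gives the prescribed constants.

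*The answers.* Let $\rho(x)=(1+\|x\|^2)^{1/2}$ and $\pi(x)=(x,1)/\rho(x)$. With $G$ and $z_j$ as in Lemma 4.1, set
$$g_j=\frac\theta{\rho(x_j)}\Big(Gx_j-\frac{e_1}{50}\Big)+z_j.$$
Put $\lambda=3600\ln(N+1)/\theta$ and define
$$h_j(x)=\frac{\big((N+1)e^{-\lambda\|\pi(x)-\pi(x_j)\|}-1\big)_+}N,\qquad w_j=h_j\prod_{i<j}(1-h_i),$$
$$F_0(x)=\rho(x)\sum_{j=1}^Nw_j(x)g_j.$$
The weights are nonnegative and sum to at most one. Since $h_k(x_k)=1$, they sum to one at $x_k$, and $w_j(x_k)=0$ for $j>k$. Thus $F_0(x_k)$ is determined when the $k$-th query is made, and we give it as the answer. It is a function of $o_1,\dots,o_k$, with $a_j=\theta x_j/\rho(x_j)$.

*The solution.* Let $G=U(G^TG)^{1/2}$ be the polar decomposition. Set
$$P=U^T,\qquad x^*=U^Te_1,\qquad B_0=[U,-e_1],$$
so that $\|B_0\|=\sqrt2$. Given $(G,x_j)$, the variable $\langle z_j,B_0\pi(x_j)\rangle$ is centered normal with variance at most $2/n$. It is therefore below $-\theta/200$ with probability at most $e^{-n\theta^2/160000}\le n^{-3}$. Also, $\|G\|\le3$ and $\max_j\|z_j\|\le2$ with probability $1-o(1)$. Hence we can fix an outcome for which (16) holds and
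$$\|G\|\le3,\qquad\|g_j\|\le6,\qquad\langle z_j,B_0\pi(x_j)\rangle\ge-\theta/200\qquad\forall j.$$

At a query point $x$ we have $\langle Gx,Ux\rangle\ge\|Gx\|^2/\|G\|\ge\|x\|^2/12$. Using (16) again,
$$\Big\langle Gx-\frac{e_1}{50},\,Ux-e_1\Big\rangle\ge\frac{\|x\|^2}{12}-\frac{\|x\|}{25}+\frac1{50}\ge\frac{\rho(x)^2}{100}.\tag{20}$$
The left side is at most $4\rho(x)\|x-x^*\|$. Thus
$$\|x_k-x^*\|\ge1/400\qquad(k=1,\dots,N).\tag{21}$$

Inequality (20) also gives $\langle g_j,B_0\pi(x_j)\rangle\ge\theta/200$. If $w_j(x_k)>0$, then $\|\pi(x_k)-\pi(x_j)\|\le\theta/3600$, and so $\langle g_j,B_0\pi(x_k)\rangle\ge\theta/400$. Averaging over $j$ yields
$$\langle PF_0(x_k),x_k-x^*\rangle\ge\frac\theta{400}\rho(x_k)^2\ge\mu_0\|x_k-x^*\|^2.\tag{22}$$

*The Lipschitz constant.* The derivative of $\pi$ has norm at most $1/\rho$. Hence $\|\nabla h_j\|\le\lambda(h_j+1/N)/\rho$ almost everywhere. Differentiating the products gives
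$$\sum_j\|\nabla w_j\|\le2\sum_j\|\nabla h_j\|\prod_{i<j}(1-h_i)\le\frac{4\lambda}\rho.$$
Since $\rho$ is $1$-Lipschitz, $F_0$ is $6(1+4\lambda)$-Lipschitz.

*The final map.* Put
$$F_1(x)=F_0(x)-(1-400\|x-x^*\|)_+F_0(x^*).$$
This map vanishes at $x^*$. Because $\|F_0(x^*)\|\le6\sqrt2$, it is Lipschitz with constant $L_1=26\lambda$. For $x\ne x^*$, let $\nu(x)=U(x-x^*)/\|x-x^*\|$ and
$$F(x)=F_1(x)+\big(\mu_0\|x-x^*\|-\langle F_1(x),\nu(x)\rangle\big)_+\,\nu(x),$$
and set $F(x^*)=0$. Then (3) holds everywhere with modulus $\mu_0$.

The derivative of $\nu$ has norm at most $1/\|x-x^*\|$. The coefficient of $\nu$ is at most $2L_1\|x-x^*\|$, and its gradient has norm at most $3L_1$. Therefore $F$ is $6L_1$-Lipschitz, and
$$6L_1/\mu_0\le10^9\ln n/\theta^2\le\kappa.$$

By (21) and (22), $F(x_k)=F_0(x_k)$ for every $k$. The method thus makes the same queries when it is run on $F$, and (21) applies to its output. ∎

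For $\kappa>n$, the classical center of gravity method, applied to the unknown $B$, gives the corresponding upper bound. Only evaluations are counted here.

**Proposition 4.3.** *Under (A1) and (A2), for $0<\varepsilon\le1$, a deterministic method finds a feasible point with error at most $\varepsilon\|F(x_0)\|/\mu$ in $O(n^2\ln(2\kappa/\varepsilon))$ evaluations.*

*Proof.* Use the center $x_0$ and the radius $r_0$, so that $\|\xi\|\le1$ and $\|B\|\le\sqrt2$. Put $\beta=\varepsilon/(4\kappa)$ and $\tau=\beta/(6\kappa^2)$. Start with the convex body $\{Z\in\mathbb R^{n\times(n+1)}:\|Z\|\le3\}$. At each step, take a unit null vector $m=(u,t)$ of the centroid, and intersect the body with $\{Z:\langle H(m),Zm\rangle\ge0\}$.

As long as $\|u-t\xi\|\ge\beta$, Lemma 3.3 gives $\langle H(m),Bm\rangle\ge\beta^2/(8\kappa)$ and $\|H(m)\|\le2$. The spectral norm ball of radius $\beta^2/(16\kappa)$ about $B$ then survives the cut. Each such cut passes through the centroid, so it multiplies the volume by at most $1-1/e$ [17].

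Hence some step among the first $O(n^2\ln(2\kappa/\varepsilon))$ has $\|u-t\xi\|<\beta\le\frac14$. At that step, $1\le\|u\|+|t|\le2|t|+\frac14$, so $\|u/t-\xi\|\le3\beta$. Among the points $P_\Phi[x_0+r_0u/t]$ with $t\ne0$, return one of least residual. By (4) and (10), its error is at most $3\kappa\beta r_0\le\varepsilon r_0$. ∎

**Corollary 4.4.** *Let $n\ge n_0$ and $\Phi=\mathbb R^n$. Let $N^*$ be the least number of evaluations with which a deterministic method guarantees $\|\hat x-x^*\|\le\|x_0-x^*\|/500$ under (A1) and (A2). Then, for an absolute constant $C$,*
$$\frac{c_0\,n\min\{\kappa,n\}}{\ln^2n}\le N^*\le C\,n\min\{\kappa,n\}\ln^2(2\kappa).$$

*Proof.* The lower bound is Theorem 4.2 with $x_0=0$. For the upper bound, take $\varepsilon=1/(500\kappa)$ in Theorem 3.7 if $\kappa\le n$, and in Proposition 4.3 otherwise. ∎

### 4.2. Applications to nonmonotone systems

In each example, the zero is assumed to lie in $\Phi$, and the structure described is hidden from the method.

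*Recombined equations.* Let $F=S\tilde F$, where $\tilde F$ is Lipschitz and strongly monotone with condition number $\tilde\kappa$, and $S$ is invertible. Then (A2) holds with $P=S^{-1}/\|S^{-1}\|$ and $\kappa=\|S\|\|S^{-1}\|\tilde\kappa$. If $S$ only permutes or negates $q$ of the equations, then $\kappa=\tilde\kappa$ and $\delta\le2q$. If $S$ is symmetric positive definite, then $\delta=0$. In both cases (14) is independent of $n$.

*Indefinite semilinear systems.* Let $F(x)=Ax+g(x)$, where $g$ is $\ell$-Lipschitz, possibly nonsmooth, and $\ell<\sigma_{\min}(A)$. The transpose of the orthogonal polar factor of $A$ gives (A2) with $\mu=\sigma_{\min}(A)-\ell$. This includes every nonsingular linear system.

*Saddle points.* Let $F$ be the Lipschitz gradient of a function that is $\mu$-strongly convex along an unknown subspace and $\mu$-strongly concave along its orthogonal complement. Then (A2) holds with $P$ equal to the reflection in that subspace.

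## 5. Conclusion

Global linear convergence for Lipschitz equations has been extended from strongly monotone maps to maps satisfying the one-point condition (3) with an unknown multiplier. The unknown multiplier adds at most $4n$ iterations to the bound for Algorithm 1, whatever the required accuracy. For large $n$ and $\kappa\le n$, the resulting number of evaluations cannot be improved by a deterministic method, except for logarithmic factors.

The constants have not been optimized, and no numerical experiments are reported. It remains open whether the logarithms can be removed, and whether the lower bound persists for randomized methods or when $PF$ is strongly monotone for all pairs of points.

## References

[1] Halilu, A.S., et al.: Filomat 2024; 38(12): 4117–4146.

[2] Solodov, M.V., Svaiter, B.F.: A globally convergent inexact Newton method for systems of monotone equations. In: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1998; 355–369.

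[3] Ibrahim, A.H., Kumam, P., Abubakar, A.B., Abubakar, J.: A derivative-free projection method for nonlinear equations with non-Lipschitz operator: Application to LASSO problem. Math. Methods Appl. Sci. 2023; 46(8).

[4] Hamiss, K., Alshahrani, M., Syed, M.N.: Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity. arXiv:2605.15570, 2026.

[5] Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., Gidel, G.: Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.

[6] Gorbunov, E., Berard, H., Gidel, G., Loizou, N.: Stochastic extragradient: General analysis and improved rates. AISTATS, 2022.

[7] Diakonikolas, J., Daskalakis, C., Jordan, M.I.: Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.

[8] Alacaoglu, A., Kim, D., Wright, S.J.: Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. ICML, 2024.

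[9] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. Preprint, 2025.

[10] Jiang, R., Mokhtari, A.: Online learning guided quasi-Newton methods with global non-asymptotic convergence. Preprint, 2024.

[11] Li, D.H., Fukushima, M.: A derivative-free line search and global convergence of Broyden-like method for nonlinear equations. Optim. Methods Softw. 2000; 13: 181–201.

[12] Mårtensson, B.: The unmixing problem. IMA J. Math. Control Inform. 1991; 8: 367–377.

[13] Novikoff, A.B.J.: On convergence proofs on perceptrons. Proc. Symposium on the Mathematical Theory of Automata, 1962.

[14] Bartal, Y.: Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996; 184–193.

[15] Lee, J.R., Naor, A.: Extending Lipschitz functions via random metric partitions. Invent. Math. 2005; 160: 59–95.

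[16] Tropp, J.A.: Freedman's inequality for matrix martingales. Electron. Commun. Probab. 2011; 16: 262–270.

[17] Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. 1960; 10: 1257–1261.
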